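\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{The Price of Informative Selection in\\ Offline Active Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy lost when every node query is the most informative of $m\ge2$ random candidates. This design is due to Wu and Yuan, who draw the candidates according to a quadratic form in $r$ smoothed covariates. They state that $B$ queries give an excess error of $O(mr/B)$ times the sum of the noise energy and the approximation error. We bound the best worst-case coefficient of each term, over all samplers of this form and all estimators. The coefficient of the approximation error is $\Theta((r/B)^{1/m})$ once $B\ge Cm^32^mr$. Reducing it to $\rho\le1$ takes $r(1+1/\rho)^m$ queries, up to factors polynomial in $m$. Hence the stated bound fails for every $m\ge2$. The coefficient of the noise is $\Theta(mr/B)$ once $B\ge4r\log_2(2m)$, so there the factor $m$ is optimal. Both lower bounds hold for Wu and Yuan's own informativeness score, on explicit weighted graphs. The upper bounds hold on every graph with at least $B$ nodes, for every score computed from past queries. For fixed $B\ge r$ and the worst such score, the noise coefficient has exact order $m^{B/(B-r+1)}$.
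\end{abstract}

\section{Introduction}

When node labels are expensive, a learner has two reasons to prefer one query to another. A node can be \emph{informative}, in that its label enlarges the class of identifiable signals. It can also be \emph{representative}, in that it keeps the fitted regression stable under noise and misspecification. An offline learner has to serve both aims before seeing any label.

Each aim has its own theory. Graph signal sampling measures informativeness by a cutoff frequency and raises it greedily \cite{GAO}. Representativeness is governed by spectral sparsification \cite{BSS,LS}. Using the latter, Chen and Price \cite{CP} showed that $\Theta(r/\rho)$ labels are necessary and sufficient for relative excess error $\rho$ in an $r$-dimensional space. Later work treats budgets close to $r$ \cite{CD} and constrained regression \cite{GKMMZ}. In all of these guarantees the learner controls the law of each query.

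Wu and Yuan \cite{WY} combine the two aims. In each round a sparsification distribution proposes $m$ candidates, and the one with the highest informativeness score is queried. Their Theorem 4.2 asserts that this comparison costs only a factor $m$ in the number of labels. Their experiments use $m$ between $50$ and $3000$, so the true dependence on $m$ matters. We ask what the best proposals, weights and estimator can achieve in this design.

The answer depends on the source of error. For misspecification, the label complexity rises from $r/\rho$ to $r(1+1/\rho)^m$, up to factors polynomial in $m$. This part of their theorem is therefore false, and no reweighting repairs it. For label noise, their factor $m$ is optimal, and we attain it with $O(r\log m)$ queries. At smaller budgets, a score that reacts to past queries can conceal a direction behind increasingly long feature vectors. We determine the exact power of $m$ that such a score can cost.

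Several neighboring phenomena are known. Observing only the top member of a random set is called nomination sampling \cite{Wil}. The bias of active acquisition is studied in \cite{FGR}, and small selection probabilities are known to slow inverse-probability estimation \cite{KT}. For $r=1$ and a fixed ranking, our exponent $1/m$ is an instance of that effect. The work here lies in producing it from the graph score, and in matching it in every dimension, against changing rankings, with no factor $\log r$. Sparsification against an adaptive adversary is studied in \cite{GKPZZ}. There the adversary supplies a row and the algorithm decides whether to keep it. In our problem the score has the last word.

\section{Preliminaries}

Let $\cL$ be the normalized Laplacian of a connected weighted graph on $[n]=\{1,\dots,n\}$, and let $X$ be a matrix of node covariates. Throughout, $m\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants unless a dependence is stated.

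\subsection{Graph signal representation}

Following \cite{WY}, let $\mathbf H_\omega$ be the projection of the column span of $X$ onto the eigenspaces of $\cL$ with eigenvalue at most $\omega$. Fix $\omega$ and put $r=\dim\mathbf H_\omega$. Let the columns of $V\in\R^{n\times r}$ be an orthonormal basis of $\mathbf H_\omega$. Its rows $v_i^T$ are the smoothed covariates, and $\sum_iv_iv_i^T=I$. We write $V_S$ for the rows indexed by $S$.

A signal decomposes as $f=f^*+g$, where $f^*=V\beta^*$ and $V^Tg=0$. Node $i$ has one label $Y_i=f(i)+\xi_i$. The $\xi_i$ are independent and centered, with variance at most $\sigma^2$. A repeated query returns the same label.

\subsection{Active learning with candidate sets}

A \emph{score rule} maps each sequence of past queries to a vector $\Delta\in\R^n$. Ties are broken by node index. An \emph{instance} consists of a graph, covariates, a cutoff $\omega$ and a score rule, all known to the learner.

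\begin{definition}
A \emph{strategy} runs for at most $B$ rounds. In round $t$ it chooses $M_t\succeq0$ with $\Tr M_t=1$, using anything except labels. Then $m$ candidates are drawn independently from
\[
p_t(i)=v_i^TM_tv_i,
\]
and the candidate with the highest score, the \emph{winner}, is queried. After the last round the strategy sees the queried labels and outputs an arbitrary estimate $\hat f$.
\end{definition}

Leverage score proposals correspond to $M_t=I/r$. Algorithm 1 of \cite{WY} takes $M_t$ proportional to the sum of an upper and a lower barrier resolvent.

To describe its score, fix an integer $k\ge1$ and let $S$ be the set already queried. Set the rows of $X$ in $S$ to zero, and let $P_S$ project onto the resulting column span. Let $\phi$ be a unit eigenvector of $P_S\cL^kP_S$ for the smallest nonzero eigenvalue, which is simple in all our examples. The explicit formula adopted at the end of \cite[Section 3.2]{WY} is proportional to $\phi_i(P_S\phi)_i=\phi_i^2$. We call $\Delta_i=\phi_i^2$ the \emph{bandwidth score}.

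\begin{definition}
A strategy \emph{attains} $(\nu,\rho)$ on an instance if, for every signal and every noise law as above,
\begin{equation}\label{goal}
\E_\xi\|\hat f-f^*\|^2\le\nu\,n\sigma^2+\rho\,\|g\|^2
\end{equation}
with probability at least $3/4$ over the randomness of the strategy.
\end{definition}

Let $\rho^*(r,B,m)$ be the infimum of those $\rho$ for which every instance of dimension $r$ with $n\ge B$ has a strategy attaining $(\nu,\rho)$ for some finite $\nu$. Define $\nu^*(r,B,m)$ with the roles exchanged.

Suppose that $\mathbf H_\omega$ is spanned by the first $r$ eigenvectors and that $B\ge mr$. Theorem 4.2 of \cite{WY}, with its parameter $t$ set to $8m$, then asserts \eqref{goal} with $\nu=\rho=O(mr/B)$ for every $f$ that lies in some $\mathbf H_{\omega_0}$.

\section{Sequential Sampling under Selection Bias}

This section gives two samplers. The first makes the regression stable with few queries. The second refines that fit by correcting the selection bias.

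\subsection{The effect of informative selection}

Number the nodes by increasing score. If the proposal is $p$, the winner has law
\[
q(i)=\Big(\sum_{j\le i}p(j)\Big)^m-\Big(\sum_{j<i}p(j)\Big)^m .
\]
The winner is one of the candidates, so every set $E$ of nodes satisfies
\begin{equation}\label{pq}
p(E)^m\le q(E)\le m\,p(E).
\end{equation}
Our upper bounds use only \eqref{pq} and, for the second sampler, the fact that $q$ can be computed.

\subsection{Representative node selection}

Algorithm 1 uses the lower barrier of \cite{BSS} without an upper barrier, as in \cite{CD}. Its proposal is the squared-resolvent density of \cite{ALO}. The usual analysis shows progress in every round, but here the score may pick a node that barely moves the barrier. We show that such a node must multiply a determinant by a large factor, which cannot happen often. Charging leverage to a determinant is familiar from online row sampling \cite{CMP}.

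Given an integer $N$ with $\max\{r,B/2\}\le N\le B$, put
\[
K=\frac{60B}{B-N+1},\qquad T=150\,(200Km)^{\frac{r-1}{N-r+1}},\qquad\alpha=\frac{2T}{N}.
\]

\begin{algorithm}[H]
\caption{Barrier sampling}
\begin{algorithmic}
\State \textbf{Initialization}: Set all weights $s_i=0$. Maintain $G=\sum_is_iv_iv_i^T$ and $R=G-lI$, where $l<\lambda_{\min}(G)$ is determined by $\Tr R^{-1}=r$. Initially $l=-1$.
\While{$l<1$ and fewer than $B$ rounds have been used}
\State \textbf{Step 1}: Propose with $M=R^{-2}/\Tr R^{-2}$, and let $i$ be the winner.
\State \textbf{Step 2}: Accept if $Km\,p(i)\ge\max\{1/n,\|v_i\|^2/r\}$ and $s_i\le2Km$.
\State \textbf{Step 3}: On acceptance, add $\alpha/p(i)$ to $s_i$. A rejected round also uses budget.
\EndWhile
\State \textbf{Output}: A minimizer $\tilde\beta$ of $\sum_is_i(Y_i-v_i^T\beta)^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{barrier}
On every instance with $n\ge B$, for every signal and noise law, Algorithm 1 satisfies
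\[
\E_\xi\|\tilde\beta-\beta^*\|^2\le8KT\,\frac{mr}{B}\,n\sigma^2+80Tm\,\|g\|^2
\]
with probability at least $0.9$.
\end{theorem}

\subsection{Bias correction and graph signal recovery}

Some nodes almost never win, so full inverse-probability weighting is too costly. Algorithm 2 records the sum $h_i\in[0,1]$ of the conditionally expected weights given to node $i$, and proposes along the least covered direction. Its last step estimates the residual of a preliminary fit, as in multilevel Monte Carlo approximation \cite{Kri}.

\begin{algorithm}[H]
\caption{Coverage sampling, with parameters $0<u\le1/2$ and $0<\epsilon\le4/m$}
\begin{algorithmic}
\State \textbf{Initialization}: Run the rounds of Algorithm 1 with budget $B_1=\lceil4r\log_2(2m)\rceil$ and $N=\lceil B_1/2\rceil$. Set $h=0$ and maintain $H=\sum_ih_iv_iv_i^T$.
\While{$\|I-H\|>u$}
\State \textbf{Step 1}: Take $M_t=yy^T$, where $y$ is a unit top eigenvector of $I-H$.
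\State \textbf{Step 2}: Compute $q_t$. Put $w_t(i)=\min\{\epsilon/\|v_i\|^2,(1-h_i)/q_t(i)\}$, or $0$ if $q_t(i)=0$.
\State \textbf{Step 3}: Query the winner $i_t$. For \emph{every} node $i$, add $q_t(i)w_t(i)$ to $h_i$.
\EndWhile
\State \textbf{Output}: $\hat f=V\hat\beta$, where $\hat\beta=\tilde\beta+H^{-1}\sum_tw_t(i_t)\,v_{i_t}\,(Y_{i_t}-v_{i_t}^T\tilde\beta)$.
\end{algorithmic}
\end{algorithm}

Both algorithms are offline, since labels enter only the output step.

\subsection{Computational complexity}

Apart from evaluating the score, a round takes $O(nr^2+(n+m)\log n)$ arithmetic operations, one $r\times r$ eigendecomposition, and at most one scalar root computation.

\section{Theoretical Analysis}

We treat misspecification first, then label noise, and finally budgets close to the dimension. All proofs are in Appendix A.

\begin{theorem}\label{bias}
Let $r\ge1$ and $0<\rho\le1$.

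\emph{(a)} Suppose $B\le r(1+1/\rho)^m/(40m)$. For every $k$ there is an instance of dimension $r$, with $n\ge B$ and the bandwidth score, on which no strategy attains $(\nu,\rho)$ for any $\nu$. In this instance $\mathbf H_\omega$ is spanned by the first $r$ eigenvectors, and \eqref{goal} fails for a noiseless signal in $\mathbf H_1$.

\emph{(b)} Suppose $Cm^3r(1+1/\rho)^m\le B\le n$. With suitable parameters, Algorithm 2 uses at most $B$ rounds and attains $(\rho,\rho)$ on every instance of dimension $r$.

Consequently, for $B\ge Cm^32^mr$,
\[
c\,(r/B)^{1/m}\le\rho^*(r,B,m)\le C\,(r/B)^{1/m}.
\]
\end{theorem}

Two candidates already turn the rate $r/B$ into $\sqrt{r/B}$. Theorem 4.2 of \cite{WY} therefore fails for each $m\ge2$, even if its hidden constant may depend on $m$ and $r$. The unbiasedness step in its proof needs weights inverse to the law $q$ of the winner, while its algorithm uses the proposal $p$. Part (a) shows that no other weights restore the stated rate.

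The proof of (a) applies to any proposal under which $p_t(i)$ depends on $i$ only through $v_i$. It does require the comparison to take place in every round. A learner who skips the comparison in half of the rounds recovers the rate of \cite{CP} from those rounds alone.

\begin{theorem}\label{noise}
\emph{(a)} For all $r,B,k\ge1$ there is an instance of dimension $r$, with $n\ge B$ and the bandwidth score, on which every attainable pair has $\nu\ge c\,mr/B$.

\emph{(b)} If $4r\log_2(2m)\le B\le n$, then Algorithm 1 with $N=\lceil B/2\rceil$ attains $(Cmr/B,\,Cm)$ on every instance of dimension $r$.
\end{theorem}

Thus the factor $m$ in \cite{WY} is the right one for signals inside the model. Their stated coefficient also contains $(mr/B)^2$, which dominates when $B<mr$. Part (b) shows that this term can be avoided down to budgets of order $r\log m$. Close to $B=r$, a higher power of $m$ does appear.

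\begin{theorem}\label{small}
\emph{(a)} For fixed $B\ge r\ge1$, with constants depending only on $r$ and $B$,
\[
\nu^*(r,B,m)=\Theta\big(m^{B/(B-r+1)}\big).
\]

\emph{(b)} For $\theta>1$ and $\eta>0$ there are $c,C,r_0$, depending only on $\theta$ and $\eta$, such that for all $r\ge r_0$ and all $m$,
\[
c\,m^{\theta/(\theta-1)-\eta}\le\nu^*(r,\lceil\theta r\rceil,m)\le C\,m^{\theta/(\theta-1)+\eta}.
\]

\emph{(c)} For all $B\ge r\ge2$, we have $\nu^*(r,B,m)\ge C^{-B/r}\,m^{1+r/(4B)}$.
\end{theorem}

With $B=r$, the noise is amplified by order $m^r$. With $B=2r$ and $r$ large, the exponent of $m$ is arbitrarily close to $2$. For $r\ge2$, part (c) and Theorem \ref{noise} show that the rate $mr/B$ sets in at a budget between orders $r\sqrt{\log m}$ and $r\log m$.

The lower bounds of Theorem \ref{small} use a score rule built for the purpose, and we do not claim them for the bandwidth score. They limit any analysis that uses no property of the score, such as the error analysis in \cite{WY}.

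\section{A Numerical Example}

We report no experiments, but the failure of the rate $1/B$ can be checked by hand. Take any connected regular graph, such as a cycle, and one covariate equal to $1$ on a fraction $u$ of the nodes and to $2$ elsewhere. Let $\omega=0$, $f=X$ and $\sigma=0$. Then $r=1$, proposals are uniform, and the bandwidth score of an unqueried node is proportional to $X_i^2$.

With probability at least $1-B(u+B/n)^m$, every observed label is $2$. Every weighted least squares fit then equals $2$, whereas $f^*=2-u$. Hence
\[
\|\hat f-f^*\|^2=\frac{u}{1-u}\,\|g\|^2 .
\]
For $m=50$, $u=1/2$, $B=10^6$ and $n=10^8$, the coefficient is $1$ with probability above $1-10^{-8}$, although $mr/B=5\cdot10^{-5}$. This is a worst-case example, and it does not bear on the accuracies measured in \cite{WY}.

\section{Conclusion}

Querying the best of $m$ candidates has two different worst-case costs. At large budgets it multiplies the optimal variance by $m$, and it takes the $m$-th root of the optimal misspecification coefficient. Our two upper bounds use different estimators, and the joint frontier of $(\nu,\rho)$ remains open. So do the polynomial factor in Theorem \ref{bias} and the exact budget at which the noise rate sets in.

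\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{barrier}}

\emph{Few rounds are rejected.} By Cauchy--Schwarz, $\Tr R^{-2}\ge r$. So while $l<1$,
\[
\sum_is_ip(i)=\Tr(MG)=l+\frac{\Tr R^{-1}}{\Tr R^{-2}}\le2 .
\]
Hence $\{i:s_i>2Km\}$ has $p$-mass at most $1/(Km)$. The same bound holds for each of $\{i:Km\,p(i)<1/n\}$ and $\{i:Km\,p(i)<\|v_i\|^2/r\}$. By \eqref{pq}, the expected number of rejections is at most $3B/K=(B-N+1)/20$. With probability at least $0.95$ there are at most $B-N$ rejections.

\emph{After $N$ acceptances, $l\ge1$.} Suppose not. Consider an accepted round with vector $v$ and weight $w=\alpha/p(i)$. Put $R^+=R+wvv^T$ and $x=wv^TR^{-1}v$. Let $\delta>0$ be the increase of $l$, so that the next matrix is $R'=R^+-\delta I$. Its eigenvalues satisfy $\sum_j1/\mu_j=r$, and hence $\mu_j\ge1/r$. The Sherman--Morrison formula gives
\[
\frac{\alpha\Tr R^{-2}}{1+x}=r-\Tr(R^+)^{-1}=\sum_j\frac{\delta}{\mu_j(\mu_j+\delta)}
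\le\delta(1+r\delta)\Tr(R^+)^{-2}\le\delta e^{r\delta}\Tr R^{-2}.
\]
The last step uses that each eigenvalue of $R^+$ is at least the corresponding eigenvalue of $R$. Also,
\[
(1+x)\det R=\det R^+=\det R'\prod_j(1+\delta/\mu_j)\le e^{r\delta}\det R'.
\]
Together these yield
\begin{equation}\label{key}
\alpha\le\delta\,e^{2r\delta}\,\frac{\det R'}{\det R}.
\end{equation}
The $N$ increments $\delta$ sum to less than $2$, and initially $R=I$. Multiply \eqref{key} over the accepted rounds and apply the AM--GM inequality. The resulting matrix $R_N$ satisfies $T^N\le e^{4r}\det R_N$.

The acceptance test gives $w\|v\|^2\le\alpha Kmr$, so $\Tr R_N\le r+2TKmr\le3TKmr$. Since $\Tr R_N^{-1}=r$, the smallest eigenvalue of $R_N$ is at most $1$. Applying AM--GM to the other $r-1$ eigenvalues gives $\det R_N\le e(3TKm)^{r-1}$. Therefore
\[
T^{N-r+1}\le e^5(3e^4Km)^{r-1}<150\,(200Km)^{r-1},
\]
which contradicts the choice of $T$. Thus the algorithm ends with $G\succeq I$ with probability at least $0.95$.

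\emph{The error.} Let $W=\operatorname{diag}(s)$ and suppose $G\succeq I$. Then $\tilde\beta-\beta^*=G^{-1}V^TW(g+\xi)$. The matrix $G^{-1}V^TW^{1/2}$ has norm at most $1$ and rank $r$, so
\[
\E_\xi\|\tilde\beta-\beta^*\|^2\le\sum_is_ig_i^2+r\sigma^2\max_is_i .
\]
By \eqref{pq}, $\E s_i\le B\alpha m\le4Tm$. So the first term is at most $80Tm\|g\|^2$ with probability at least $0.95$. For the second term, $\alpha n\ge2$ and the acceptance test give
\[
s_i\le2Km+\alpha Kmn\le2\alpha Kmn\le8KTmn/B .
\]
This proves the theorem. \qed

\medskip
Take $B\ge4r\log_2(2m)$ and $N=\lceil B/2\rceil$. Then $K\le120$ and $(r-1)/(N-r+1)\le1/\log_2(2m)$, so $T\le C$. This proves Theorem \ref{noise}(b), with success probability $0.9$. We use it next.

\subsection{Proof of Theorem \ref{bias}}

We first show that the bandwidth score can impose a prescribed ranking.

\begin{lemma}\label{real}
Let $\pi$ be a positive probability vector on a finite set $\mathcal T$ of types. Let $z\in(0,\infty)^{\mathcal T}$ not be proportional to $\sqrt\pi$, and let $\emptyset\ne F\subseteq\mathcal T$. Fix $r,k,B$. For all large $D$ there are a connected weighted graph with nodes
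\[
i=(s,j,a,b)\in\{\pm1\}\times[r]\times\mathcal T\times[D],
\]
covariates, and a cutoff $\omega<1$ with the following properties.

\emph{(i)} $\mathbf H_\omega$ is spanned by the first $r$ eigenvectors, and we may take $v_i=\sqrt{\pi_a/(2D)}\,e_j$.

\emph{(ii)} Whenever $|S|\le B$, the bandwidth score is zero on $S$ and positive elsewhere. Among nodes outside $S$, a larger $z_a$ gives a larger score.

\emph{(iii)} Let $f_j$ equal the column $V_j$ on nodes with type in $F$, and $0$ elsewhere. Then $f_j\in\mathbf H_1$.
\end{lemma}

\begin{proof}
Join $(s,j,a,b)$ to $(s',j',a',b')$ when $s\ne s'$, with weight $(1+\mathbf 1\{j=j'\})\pi_a\pi_{a'}$. A node of type $a$ has degree $(r+1)D\pi_a$. Define $V$ as in (i), and obtain $\bar V$ by multiplying each row by its sign $s$. Then $[V\ \bar V]$ has orthonormal columns, and
\[
\cL=I-VQV^T+\bar VQ\bar V^T,\qquad Q=\frac{I+\mathbf 1\mathbf 1^T}{r+1}\succ0 .
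\]
The eigenvalues of $\cL$ are below $1$ on the span of $V$, above $1$ on the span of $\bar V$, and equal to $1$ on the remaining space. Let $\omega$ be the $r$-th smallest eigenvalue.

Let $X_0$ be the unit vector proportional to $i\mapsto z_a$. For $j\in[r]$, let $X_j=\bar V_j+\eta f_j$ with $0<\eta\le1$. The vectors $f_j$ do not depend on $s$, so they are orthogonal to $\bar V$. Thus $X_j$ projects to $\eta\pi(F)V_j$ at cutoff $\omega$, and to $\eta f_j$ at cutoff $1$. This gives (i) and (iii).

The matrices $X^TX$ and $X^T\cL^kX$ do not depend on $D$. At $\eta=0$ the first is the identity. The second is then block diagonal, with blocks $X_0^T\cL^kX_0\in(0,1]$ and $(I+Q)^k\succ I$. Here positivity holds because $z$ is not proportional to $\sqrt\pi$. So the smallest generalized eigenvalue of this pair is positive and simple, with eigenvector $e_0$.

Zeroing at most $B$ rows changes $X$ by $O(D^{-1/2})$ in norm, and $\|\cL^k\|\le2^k$. Take $\eta$ small and $D$ large. By continuity, uniformly in $|S|\le B$, the vector $\phi$ is proportional outside $S$ to $Xy$ for some $y$ as close to $e_0$ as we wish. It vanishes on $S$. The entries of $\sqrt D\,X$ are bounded independently of $D$. Hence $\sqrt D\,(Xy)_i$ is uniformly close to a fixed positive multiple of $z_a$, which gives (ii).
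\end{proof}

In this graph, the nodes with type in a set $F'$ satisfy $\sum v_iv_i^T=\pi(F')I$. Every proposal therefore gives them mass $\pi(F')$. The nodes already queried have mass at most $B/D$.

\medskip\noindent\textbf{Part (a).} Choose a rational $u\in(0,1)$ with
\[
\frac{m+2}{m+1}\,\rho<\frac{u}{1-u}\le\frac{m+2}{m}\,\rho .
\]
Then $u\le(1+2/m)\rho/(1+\rho)$, so $u^m<8(1+1/\rho)^{-m}$. Apply Lemma \ref{real} with $\pi$ uniform and $\pi(F)=u$, and with $z=1$ on $F$ and $z=2$ elsewhere. Call a node \emph{low} if its type is in $F$, and call $j$ its block.

A low node wins only if every candidate is low or already queried. For large $D$, this has conditional probability at most $(u+B/D)^m\le8(1+1/\rho)^{-m}$ in each round. The expected number of low winners is thus at most $r/(5m)$. Let $J$ be the set of blocks with no queried low node. By Markov's inequality,
\[
\Pr\Big(|J|\ge\frac{m+1}{m+2}\,r\Big)\ge1-\frac{m+2}{5m}\ge\frac35 .
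\]

Take $\sigma=0$ and $f=\sum_j\chi_jf_j$, with independent uniform signs $\chi_j$. Then $\beta^*=u\chi$ and $\|g\|^2=ru(1-u)$. Condition on the randomness of the strategy and on the signs outside $J$. This fixes $\hat\beta=V^T\hat f$, and the signs in $J$ remain uniform. With probability at least $1/2$ we have $\sum_{j\in J}\chi_j\hat\beta_j\le0$, in which case
\[
\|\hat f-f^*\|^2\ge\sum_{j\in J}(\hat\beta_j-u\chi_j)^2\ge|J|u^2 .
\]
So with probability at least $3/10$, the error is at least $\frac{m+1}{m+2}\cdot\frac{u}{1-u}\|g\|^2>\rho\|g\|^2$. The same is true for some fixed $\chi$, and $3/10>1/4$.

\medskip\noindent\textbf{Part (b).} \emph{The number of rounds.} Since $0\le h\le1$, we have $0\preceq H\preceq I$. Consider one round of the loop, and put $\lambda=\|I-H\|$ and $z=\Tr(I-H)$. Let $H'$ and $z'$ be the values after the round. Let $E=\{i:w_t(i)\|v_i\|^2=\epsilon\}$.

By \eqref{pq}, $p_t(i)>0$ implies $q_t(i)>0$. So every node outside $E$ with $p_t(i)>0$ ends the round with $h_i=1$, and $y^T(I-H')y\le p_t(E)$. We obtain two bounds:
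\[
z-z'\ge y^T(H'-H)y\ge\lambda-p_t(E),\qquad z-z'\ge\epsilon\,q_t(E)\ge\epsilon\,p_t(E)^m .
\]
Use the first if $p_t(E)<(1-1/m)\lambda$, and the second otherwise. As $\epsilon\le4/m$ and $(1-1/m)^m\ge1/4$, in both cases
\[
z-z'\ge\frac\epsilon4\lambda^m\ge\frac\epsilon4\max\{u,z/r\}^m .
\]
The integrand of $\Psi(z)=\int_0^z\max\{u,x/r\}^{-m}\,dx$ is nonincreasing, so each round lowers $\Psi$ by at least $\epsilon/4$. Also $\Psi(r)\le2ru^{1-m}$. Hence the loop always stops within $8ru^{1-m}/\epsilon$ rounds, and then $H\succeq(1-u)I$.

\emph{The error.} Let $e=Y-V\tilde\beta$, and let $D_h=\operatorname{diag}(h)$ at termination. Put
\[
Z=\sum_t\Big(w_t(i_t)v_{i_t}e_{i_t}-\sum_iq_t(i)w_t(i)v_ie_i\Big).
\]
The subtracted terms add up to $V^TD_he$, and $V^TD_hV=H$. Therefore
\begin{equation}\label{dec}
\hat\beta-\beta^*=H^{-1}V^TD_h(g+\xi)+H^{-1}Z .
\end{equation}
The matrix $U=H^{-1}V^TD_h(I-VV^T)$ satisfies
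\[
UU^T=H^{-1}V^TD_h^2VH^{-1}-I\preceq H^{-1}-I\preceq\frac{u}{1-u}I .
\]
The weights do not depend on $\xi$, and $\Tr H^{-1}\le2r$. So the first term of \eqref{dec} has mean square at most $\frac{u}{1-u}\|g\|^2+2r\sigma^2$ over the noise.

By Theorem \ref{noise}(b), with probability at least $0.9$ the initialization gives
\[
\E_\xi\|e\|^2\le C_1m(\|g\|^2+n\sigma^2),
\]
where $C_1\ge1$ is absolute. Given the initialization and $\xi$, the vector $e$ is fixed, and $Z$ is a sum of boundedly many martingale differences. Hence
\[
\E\|Z\|^2\le\E\sum_{t,i}q_t(i)w_t(i)^2\|v_i\|^2e_i^2\le\epsilon\,\E\sum_ih_ie_i^2\le\epsilon\|e\|^2 .
\]
Average over $\xi$, use $\|H^{-1}\|\le2$, and apply Markov's inequality to the randomness of the loop. With total probability at least $0.8$,
\[
\E_\xi\|H^{-1}Z\|^2\le40C_1m\epsilon\,(\|g\|^2+n\sigma^2).
\]

\emph{The parameters.} Choose
\[
\frac{u}{1-u}=\frac{m\rho}{m+2},\qquad\epsilon=\frac{\rho}{40C_1m(m+1)(m+2)} .
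\]
Apply $\|a+b\|^2\le(1+1/m)\|a\|^2+(1+m)\|b\|^2$ to \eqref{dec}. Since $n\ge4r/\rho$,
\[
\E_\xi\|\hat\beta-\beta^*\|^2\le\rho\|g\|^2+(3r+\rho n/4)\sigma^2\le\rho(\|g\|^2+n\sigma^2).
\]
Finally, $u\le\rho$ and $1/u\le(1+2/m)(1+1/\rho)$. The total number of rounds is thus at most $Cm^3r(1+1/\rho)^m$.

For the last assertion of the theorem, use $1+1/\rho=(40mB/r)^{1/m}$ in (a) and $1+1/\rho=(B/(Cm^3r))^{1/m}$ in (b). Both values are at least $2$, and $(40m)^{1/m}$ and $(Cm^3)^{1/m}$ are bounded. \qed

\subsection{Proof of Theorem \ref{noise}}

Only part (a) remains. A standard Bayesian argument reduces it to a property of the final query set $S$. We set $\Tr(V_S^TV_S)^{-1}=\infty$ when the matrix is singular.

\begin{lemma}\label{gauss}
Suppose a strategy attains $(\nu,\rho)$, and $\Tr(V_S^TV_S)^{-1}\ge\tau$ with probability at least $1/2$. Then $\nu\ge\tau/(90n)$.
\end{lemma}

\begin{proof}
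We may assume $\nu>0$. Take standard Gaussian noise and $f=V\beta$ with $\beta\sim\mathcal N(0,aI)$. By Fubini's theorem, some outcome of the strategy's randomness has $\Tr(V_S^TV_S)^{-1}\ge\tau$ and satisfies \eqref{goal} on a set of $\beta$ of prior probability at least $1/2$. Fix this outcome and put $x=2\nu n$. By Markov's inequality, $\|V^T\hat f-\beta\|^2\le x$ with probability at least $1/4$ over $\beta$ and $\xi$.

The posterior of $\beta$ is Gaussian with covariance $\Sigma=(V_S^TV_S+I/a)^{-1}$. Among balls of a given radius, a Gaussian measure is largest on the ball centered at its mean \cite{And}. So for $Z\sim\mathcal N(0,\Sigma)$,
\[
\frac14\le\Pr(\|Z\|^2\le x)\le\sqrt e\;\E e^{-\|Z\|^2/(2x)}=\frac{\sqrt e}{\sqrt{\det(I+\Sigma/x)}}\le\sqrt{\frac{ex}{\Tr\Sigma}} .
\]
Thus $\nu n\ge\Tr\Sigma/(32e)$. There are finitely many sets $S$, so we may let $a\to\infty$.
\end{proof}

Put $L=\lfloor\log_2m\rfloor$. For each level $\ell=0,\dots,L-1$, take $2^{L-\ell}$ types of mass $2^{\ell-L}/m$. At level $L$, take $m-L$ types of mass $1/m$. Each level below $L$ has total mass $1/m$, and $|\mathcal T|\le3m$. Apply Lemma \ref{real} with $F=\mathcal T$ and with $z=L+1-\ell$ on level $\ell$.

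The winner has level at least $\ell$ only if no candidate is an unqueried node of lower level. So for large $D$, conditionally on the past, its type $a$ satisfies
\[
\E\pi_a\le\frac{2^{-L}}{m}\sum_{\ell=0}^L2^\ell\Big(1-\frac\ell m+\frac BD\Big)^m\le\frac{4\cdot2^{-L}}{m}\le\frac8{m^2}.
\]
Here we used $\sum_{\ell\ge0}(2/e)^\ell<4$. Since $n=2r|\mathcal T|D$, we have $\|v_i\|^2\le3mr\pi_a/n$. Hence $\E\Tr(V_S^TV_S)\le24rB/(mn)$. With probability at least $1/2$,
\[
\Tr(V_S^TV_S)^{-1}\ge\frac{r^2}{\Tr(V_S^TV_S)}\ge\frac{mrn}{48B}.
\]
Lemma \ref{gauss} completes the proof. \qed

\subsection{Proof of Theorem \ref{small}}

\emph{Upper bounds.} For (a), take $N=B$ in Theorem \ref{barrier}. For (b), take $N=\lceil(1-\zeta)B\rceil$ with $\zeta>0$ small. Then $K\le60/\zeta$, and the exponent of $m$ is
\[
\frac{N}{N-r+1}\le\frac{(1-\zeta)\theta}{(1-\zeta)\theta-1},
\]
which tends to $\theta/(\theta-1)$ as $\zeta\to0$.

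\emph{Lower bounds.} We build a tree of vectors in which every set of siblings covers all directions, while every path nearly misses one. The mechanism resembles Kahan's matrix \cite{Kah}, whose pivots conceal a much smaller singular value.

\begin{lemma}\label{tree}
Let $b\ge\kappa\ge2$ be integers, let $0<\delta<1$, and put $\lambda=\delta^{b/(b-\kappa+1)}$. The non-root vertices of the $(\kappa+1)$-ary tree of depth $b$ can be labeled by vectors $x\in\R^\kappa$ with $\|x\|\le3$ so that:

\emph{(i)} the children of each internal vertex satisfy $\sum xx^T\succeq\frac{\delta}{2\kappa}I$;

\emph{(ii)} each path from the root satisfies $\lambda_{\min}(\sum xx^T)\le C_{\kappa,b}\,\lambda$.

The constant does not depend on $\delta$, and one may take $C_{2,b}=9^b$.
\end{lemma}

\begin{proof}
In this proof, $\asymp$ and $\gtrsim$ hide constants depending only on $\kappa$ and $b$. Put $\gamma=\delta/\lambda>1$ and $\tau=b/(\kappa-1)>1$, so that $\lambda\gamma^\tau=1$. At a vertex of depth $t$, let $A=\lambda I+\sum xx^T$, summed along the path from the root. Write $t=j\tau+s$, with $j$ an integer and $0\le s<\tau$. We maintain that the eigenvalues $\mu_1\ge\dots\ge\mu_\kappa$ of $A$ satisfy
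\begin{equation}\label{inv}
\mu_1,\dots,\mu_j\asymp1,\qquad\mu_{j+1}\asymp\lambda\gamma^s,\qquad\mu_{j+2},\dots,\mu_\kappa\asymp\lambda .
\end{equation}
This holds at the root. At depth $b$ we have $j=\kappa-1$ and $s=0$, so \eqref{inv} gives (ii).

Let $t<b$, so that $j\le\kappa-2$. Let $y_1,\dots,y_\kappa$ be corresponding orthonormal eigenvectors, and put $a=\min\{1,\lambda\gamma^{s+1}\}$. Label the children by
\[
x_0=\sqrt a\,y_{j+1}+\sqrt\delta\,y_\kappa,\qquad x_l=x_0+\sqrt\delta\,y_l\quad(1\le l\le\kappa).
\]
Summing $\delta y_ly_l^T\preceq2x_lx_l^T+2x_0x_0^T$ over $l$ gives (i).

Fix a child $x$, and let $A'=A+xx^T$ have eigenvalues $\mu_l'$. We have $x^TA^{-1}x\asymp\gamma$. The lower bound comes from the $y_\kappa$ coordinate, and the upper bound from $a/(\lambda\gamma^s)\le\gamma=\delta/\lambda$. Hence
\[
\det A'\asymp\lambda^{\kappa-j}\gamma^{s+1}.
\]
All $\mu'_l$ lie in $[\lambda,1+9b]$, and the first $j$ remain of order $1$. The principal minor of $A'$ on $y_1,\dots,y_{j+1}$ is at least $\mu_1\cdots\mu_j\,a$. By Cauchy interlacing, $\mu'_{j+1}\gtrsim a$.

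Suppose $s+1<\tau$, so that $a=\lambda\gamma^{s+1}$. The lower bounds $1,\dots,1,a,\lambda,\dots,\lambda$ on the eigenvalues have product of order $\det A'$. Each of them is therefore tight, which is \eqref{inv} at depth $t+1$.

Suppose instead $s+1\ge\tau$, so that $a=1$ and $\mu'_{j+1}\asymp1$. Rank-one interlacing gives $\mu'_l\le\mu_{l-1}\asymp\lambda$ for $l\ge j+3$. The determinant then forces $\mu'_{j+2}\asymp\lambda^2\gamma^{s+1}=\lambda\gamma^{s+1-\tau}$. This is \eqref{inv} for $t+1=(j+1)\tau+(s+1-\tau)$. The constants change only $b$ times.

For $\kappa=2$, the same construction has $a=\lambda\gamma^{t+1}\ge\delta$, and so $\mu_1\ge\lambda\gamma^t$ at depth $t$. Since $\mu_2\ge\lambda$, we get $x^TA^{-1}x\le8\gamma$. At depth $b$ we have $\mu_1\ge1$, so $\mu_2\le\det A\le\lambda^2(9\gamma)^b=9^b\lambda$.
\end{proof}

We claim that if $b\ge\kappa\ge2$, $J=\lfloor r/\kappa\rfloor\ge1$ and $B\le bJ$, then
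\begin{equation}\label{block}
\nu^*(r,B,m)\ge c_{\kappa,b}\,m^{b/(b-\kappa+1)},\qquad\text{with }c_{2,b}\ge C^{-b}.
\end{equation}

\emph{The instance.} Put $n_0=(\kappa+1)^{b+1}$, $\Lambda=9n_0$ and
\[
\delta=\frac{2\kappa\Lambda\ln(4b(b+1))}{m}.
\]
If $\delta\ge1$, then $m$ is at most this numerator. In that case \eqref{block} follows from Theorem \ref{noise}(a), since $r/B\ge1/b$. So assume $\delta<1$.

The labels from Lemma \ref{tree} satisfy $\sum xx^T\preceq\Lambda I$. Append $\kappa$ vectors to make the sum equal to $\Lambda I$, and divide all the vectors by $\sqrt\Lambda$. Place a copy of this list in each of $J$ orthogonal blocks of $\R^r$. Add one standard basis vector for each leftover coordinate. These are the rows of $V$, and $B\le n\le(n_0+2\kappa)J$. Any connected graph with $X=V$ and $\omega=2$ realizes them.

\emph{The score.} Each block starts open, with a pointer at the root of its tree. Give score $1$ to the children of the pointer in each open block, to all nodes of closed blocks, and to the leftover nodes. Give score $0$ to all other nodes. When a child of the pointer in an open block wins, move the pointer there, and close the block if the depth is now $b$. When a node of score $0$ wins, close its block and call it \emph{spoiled}.

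By Lemma \ref{tree}(i), the nodes of score $1$ always satisfy $\sum v_iv_i^T\succeq\frac{\delta}{2\kappa\Lambda}I$. Under any proposal, a round therefore spoils a block with probability at most $e^{-m\delta/(2\kappa\Lambda)}=1/(4b(b+1))$. With probability at least $1/2$, at most $J/(2(b+1))$ blocks are spoiled.

Since $B\le bJ$, at least $J/(b+1)$ blocks receive at most $b$ queries. On the event above, at least $J/(2(b+1))$ of them are unspoiled. In each such block the queried vectors lie on one path from the root. By Lemma \ref{tree}(ii),
\[
\Tr(V_S^TV_S)^{-1}\ge\frac{J}{2(b+1)}\cdot\frac{\Lambda}{C_{\kappa,b}}\,\delta^{-b/(b-\kappa+1)} .
\]
Lemma \ref{gauss} now gives \eqref{block}. For $\kappa=2$, the exponent is at most $2$ and every loss above is at most exponential in $b$.

\emph{Conclusion.} For (a), take $\kappa=r$ and $b=B$ if $r\ge2$, and use Theorem \ref{noise}(a) if $r=1$. For (b), take $\kappa$ large and $b=\lceil\theta\kappa\rceil+1$. Then $\lceil\theta r\rceil\le b\lfloor r/\kappa\rfloor$ for all large $r$, and $b/(b-\kappa+1)\to\theta/(\theta-1)$ as $\kappa\to\infty$. For (c), take $\kappa=2$ and $b=\lceil3B/r\rceil\le4B/r$. \qed

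\end{document}
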